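\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A square-root law for anisotropic consensus-based optimization\\ and a quadratic separation from evolution strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anisotropic noise is the standard way to run consensus-based optimization (CBO) in high dimension. We prove that it confines the search to very few coordinates. After a polylogarithmic burn-in, and unless it overflows, an ensemble of fixed size moves only polylogarithmically many coordinates per iteration, and only about $\sqrt K$ distinct coordinates in $K$ iterations. This holds for every Lipschitz objective evaluated with a tiny amount of noise, for every rule that computes the consensus weights from function values, and for all drift and noise parameters off one critical curve. As a consequence, CBO needs $d^{2-o(1)}$ iterations to approach a random minimizer in dimension $d$, even for the squared distance, where natural evolution strategies (NES) need $O(d)$ queries. For a linear closed-box attack of hardness $G\ge d^{\eps}$, with the budget constraint placed in the objective, CBO needs $G^{4-o(1)}$ iterations, whereas NES and consensus hopping need $O(G^2)$ queries.

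\par\vskip\baselineskip\noindent
\textbf{Keywords}: consensus-based optimization, evolution strategies, closed-box attacks, query complexity, products of random matrices\\
\textbf{AMS Subject Classification}: 90C56, 65K10, 68Q17, 60B20
\end{abstract}

\section{Introduction}

\subsection{Closed-box attacks and their hardness}

An adversarial attack looks for a small perturbation $x\in\R^d$ of an input that makes the margin of a classifier negative. In the closed-box setting, the margin can be evaluated but not differentiated. The simplest model is an affine margin whose gradient has entries of equal size and unknown signs $g\in\{\pm1\}^d$. After rescaling, an attack with an $\ell^2$ or an $\ell^\infty$ budget asks for a point at which
\begin{align}\label{eq:att}\tag{Att}
f_g(x)=G-\frac{\ip{g}{x}}{\max\{1,|x|\}}\qquad\text{or}\qquad f_g(x)=G-\frac{\ip{g}{\varphi(x)}}{\sqrt d}
\end{align}
is negative. Here $|\cdot|$ is the Euclidean norm, and $\varphi$ is componentwise clipping to $[-1,1]$ or $\tanh$. A random perturbation that exhausts the budget changes the margin by about one. We therefore call $G$ the \emph{hardness} of the attack. Adversarial examples exist whenever $G<\sqrt d$.

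\subsection{Particle methods in high dimension}

Roith, Bungert and Wacker \cite{RBW} compare three optimizers on closed-box attacks: natural evolution strategies (NES) \cite{Wierstra,Ilyas}, consensus hopping (CH) \cite{Riedl}, and consensus-based optimization (CBO) \cite{Pinnau} with the anisotropic noise of \cite{CJLZ}. They show that the mean-field versions of NES and CH both approximate a gradient step. In their experiments CBO behaves differently: it wins on easy attacks and loses on hard ones. They leave the relation between CBO and NES open. Our aim is to determine whether CBO, with a small ensemble and the best possible tuning, can keep up with NES as the problem grows.

\paragraph{Convergence theory for CBO}
Anisotropic noise was introduced to make the condition for consensus independent of the dimension \cite{CJLZ}, and the mean-field model converges at a dimension-free rate \cite{FKR22}. The passage to finitely many particles involves constants that can be exponentially large \cite{FKR24}. The case of separable objectives is studied in \cite{BRV,FR}. For the discrete particle system, conditions for consensus and error bounds are given in \cite{Ko,Byeon,BM}, and \cite{BM} also allows noisy function values. It is well known from experiments that a small ensemble can collapse too early, which motivates the non-vanishing noise of \cite{FHKM}. The obstruction found here is of a different kind, since it persists when the parameters and weights are tuned to prevent collapse. We are not aware of an earlier superlinear lower bound for CBO that holds across hyperparameters and weighting rules.

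\paragraph{Related ideas}
The closest precedent comes from particle swarm optimization. Schmitt and Wanka \cite{SW} observe that the movement of a swarm becomes unbalanced between coordinates. Ra\ss, Schmitt and Wanka \cite{RSW} explain stagnation by modeling its logarithm as a Brownian motion, under assumptions that they check experimentally. Our rescaling lemma is an instance of the Mermin--Wagner argument, see \cite{Pfister,Chatterjee}. The exponent $1/2$ is analogous to the one in Aldous' ``up the river'' problem \cite{TT}, where one unit of drift is shared among many Brownian particles. Our proofs use none of these results.

\subsection{Contribution and outline}

Our main result, Theorem~\ref{thm:main}, says that $K$ iterations of anisotropic CBO move only about $\sqrt K$ coordinates after a short burn-in. In Corollary~\ref{cor:sep} we deduce that, for ensembles of size up to a small power of $d$, CBO needs essentially the \emph{square} of the number of queries that suffice for NES. No temperature schedule or choice of evaluation batches avoids this. The proof has two parts, which we first describe informally.

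\paragraph{From CBO to coordinate search}
In each coordinate, the logarithm of the spread of the ensemble behaves like a random walk. These walks drift apart, and the weights, being common to all coordinates, cannot hold them together. If the largest spread stays bounded, almost all the others must be negligible. Theorem~\ref{thm:loc} proves this for arbitrary weights and objectives.

\paragraph{From coordinate search to the square-root law}
A coordinate search can be efficient if it keeps trying new coordinates. However, a coordinate with negligible spread does not affect the function values, so the weights cannot single it out. To bring up a new coordinate they must enlarge all small spreads together, and this brings back the old coordinates as well. Nearly all iterations are then spent on coordinates that were already visited.

\medskip
Section~\ref{sec:schemes} introduces the schemes, Section~\ref{sec:proof} proves the two theorems, and Section~\ref{sec:sep} derives the separation. The results are asymptotic, and their constants are too large to predict the numbers measured in \cite{RBW}. The main theorem covers the two ways of placing the budget constraint in the objective that are listed there. It does not cover the projection of the particles used in most of those experiments, see Remark~\ref{rem:proj}.

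\section{Consensus-based optimization and evolution strategies}\label{sec:schemes}

We first specify the class of CBO schemes, and then record the performance of NES and CH against which it is measured.

\subsection{Anisotropic CBO with general weights}

An ensemble $X_k=(x_k^{(1)},\dots,x_k^{(N)})$ of $N\geq2$ particles in $\R^d$ evolves by
\begin{align}\label{eq:cbo}\tag{CBO}
x^{(n)}_{k+1}=x^{(n)}_k-\tau\lambda\,(x_k^{(n)}-c_k)+\sqrt\tau\sigma\operatorname{diag}(x_k^{(n)}-c_k)\,\xi_k^{(n)},
\qquad c_k=\sum_{n=1}^N w_k^{(n)}x_k^{(n)}.
\end{align}
The vectors $\xi_k^{(n)}$ are independent and standard Gaussian, and $X_0$ is arbitrary and independent of them. The weights $w_k$ lie in the unit simplex and are chosen before the noise of step $k$ is drawn. The usual choice is $w_k^{(n)}\propto\exp(-\alpha f(x_k^{(n)}))$. We set $a:=1-\tau\lambda$ and $s:=\sqrt\tau\sigma$, and we assume throughout:
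\begin{itemize}
\item[(A1)] $s>0$, and $\gamma:=\E\log|A|\neq0$ for $A\sim\mathcal N(a,s^2)$.
\end{itemize}
The condition $\gamma<0$ says that a particle converges to a consensus point that is held fixed. By Jensen's inequality it holds if $a^2+s^2<1$. It also holds for the choice $\tau=1.3$, $\lambda=\sigma=1$ of \cite{RBW}, where $\E|A|\approx0.94$.

Constants $C,c>0$ depend only on $(a,s)$ and may change from line to line, unless they carry an index. We consider $K\ge1$ iterations and fix an integer $R\geq\max\{d,N,K,C\}$, which plays the role of the numerical range. We abbreviate
\begin{align*}
B:=\log R,\qquad \rho:=R^{-12},\qquad \delta:=R^{-20},\qquad L:=\lceil C_0NB^3\rceil,
\end{align*}
with $C_0$ sufficiently large. The notation $x\lesssim y$ means $x\leq(NB)^Cy$. The run \emph{overflows} at the first time $\zeta$ at which a particle lies outside $[-R,R]^d$, and we put $K':=\min\{K,\zeta-1\}$. The main theorem also uses the following model of closed-box access.
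\begin{itemize}
\item[(A2)] On $[-R,R]^d$, the objective $f$ is $R^4$-Lipschitz and $|f|\le R^4$. In iteration $k$, each particle receives the value $f(x_k^{(n)})+\eta Z_k^{(n)}$, with independent standard Gaussians $Z_k^{(n)}$ and $\eta\geq1/R$. The weights $w_k$ are an arbitrary measurable function of all values received so far and of an independent random seed.
\end{itemize}
This includes every schedule for $\alpha\in[0,\infty]$, effective-ensemble-size schedulers, rank-based weights, and consensus points computed on a mini-batch. Our bounds depend on $R$ only through $\log R$, so the noise level may be smaller than any power of $1/d$.

\subsection{NES and consensus hopping}

We use NES and CH with a single antithetic pair, sampling radius $\tilde\sigma=1/d$ and step size $h$. With $\tilde f$ denoting the noisy values, $\mu_0=0$ and $\xi_k$ standard Gaussian, both read
\begin{align}\label{eq:es}\tag{ES}
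\mu_{k+1}=\mu_k+h\,\chi(\Delta_k)\,\xi_k,\qquad
\Delta_k:=\frac{\tilde f(\mu_k-\tilde\sigma\xi_k)-\tilde f(\mu_k+\tilde\sigma\xi_k)}{2\tilde\sigma\sqrt d}.
\end{align}
NES corresponds to $\chi(\Delta)=\Delta$. The Gibbs-weighted mean of $\pm\xi_k$ gives $\chi(\Delta)=\tanh(\alpha\tilde\sigma\sqrt d\,\Delta)$, which is CH. Bounds of the following type are standard, see \cite{NS}.

\begin{proposition}\label{prop:es}
Let $d$ be large, $\eta\leq1/d$ and $g\in\{\pm1\}^d$. For a suitable step size the following holds.
\begin{enumerate}
\item[(i)] For the $\ell^2$ attack in \eqref{eq:att} with $1\leq G\leq\sqrt d/8$, both NES and CH with $\alpha\geq\sqrt d$ succeed with probability at least $0.9$ after $O(G^2)$ queries.
\item[(ii)] For $f(x)=|x-g|^2$, NES satisfies $\E|\mu_K-g|^2\leq d\,e^{-K/(d+2)}+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The noise in $\Delta_k$ has variance $\eta^2d/2\leq1/(2d)$. For (i), run \eqref{eq:es} on the affine function $G-\ip gx$. The increments are independent with mean $h\beta g/\sqrt d$, where $\beta$ is bounded below by a positive constant. Their second moment is $O(h^2d)$, and so is that of their inner product with $g$. For $h=2G/(\beta K\sqrt d)$ we have $\ip{g}{\E\mu_K}=2G$ and $|\E\mu_k|\leq1/4$ for $k\le K$. By the inequalities of Doob and Chebyshev, $\max_k|\mu_k|\leq1/2$ and $\ip g{\mu_K}>G$ except with probability $O(G^2/K)$. Let $K$ be a large multiple of $G^2$. With probability $1-o(1)$ all $|\tilde\sigma\xi_k|\leq1/2$. Then every query lies in the unit ball, where the affine function equals $f_g$.

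For (ii), take $h=\sqrt d/(2d+4)$. From $\E[\ip y\xi^2|\xi|^2]=(d+2)|y|^2$ we get
\begin{align*}
\E|\mu_{k+1}-g|^2\leq\Big(1-\frac1{d+2}\Big)\E|\mu_k-g|^2+\frac1{8d},
\end{align*}
and the claim follows by iteration.
\end{proof}

\section{Localization of anisotropic CBO}\label{sec:proof}

In this section we bound the number of coordinates that move, first in one iteration and then over the whole run. All time intervals consist of integers.

\subsection{One coordinate as a product of random matrices}

Let $z_{k,i}\in\R^N$ be the \emph{column} that collects the $i$-th coordinates of the particles at time $k$. We write $z^n$ for the entries of a column $z$ and define its \emph{spread} and its \emph{gap} by
\begin{align*}
\|z\|:=\max_{n,n'}|z^n-z^{n'}|,\qquad \gap(z):=\min_{n\neq n'}|z^n-z^{n'}|.
\end{align*}
Coordinate $i$ is \emph{active} at time $k$ if $\|z_{k,i}\|>\rho$. The spread is a norm on the quotient $V:=\R^N/\R\one$, and we use the same symbol for the operator norm. On $V$, the scheme \eqref{eq:cbo} becomes
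\begin{align*}
z_{k+1,i}=M(w_k,A_{k,i})\,z_{k,i},\qquad M(w,A)z:=A\odot(z-\ip wz\one).
\end{align*}
Here $\odot$ is the entrywise product, and the \emph{multipliers} $A_{k,i}\in\R^N$ have independent $\mathcal N(a,s^2)$ entries. The map $M(w,A)$ is linear in $A$ and equals the identity for $A=\one$. Hence it is almost surely invertible. Moreover,
\begin{align}\label{eq:Mbound}
\|M(w,A)\|\leq2|A|_\infty,\qquad\|M(w,A)-M(w',A)\|\leq2|A|_\infty|w-w'|_1.
\end{align}

For a \emph{deterministic} weight sequence $w$ and fresh multipliers $A_k$, we put
\begin{align*}
T_{k,l}:=M(w_{l-1},A_{l-1})\cdots M(w_k,A_k),
\end{align*}
and we write $\Prob^w,\E^w$ for the corresponding probability and expectation. When these symbols appear in a statement about a run of CBO, the realized weights are inserted as fixed numbers.

We often use that every seminorm $\psi$ on $\R^N$ satisfies
\begin{align}\label{eq:sb}
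\Prob\Big(\psi(A)<t\max_n\psi(e_n)\Big)\leq t/s,\qquad t>0,
\end{align}
where $e_n$ are the unit vectors. Indeed, by Hahn--Banach there is a linear functional, dominated by $\psi$, that takes the value $\max_n\psi(e_n)$ at some $e_n$. Its value at $A$ is Gaussian with standard deviation at least $s\max_n\psi(e_n)$.

The first lemma says that a long product can be rescaled at almost no cost in probability. Note that multiplying the multipliers of $u$ steps in $[k,l)$ by $e^{\theta/u}$ multiplies $T_{k,l}$ by $e^\theta$.

\begin{lemma}\label{lem:tilt}
Let $|\theta|\geq1$ and $u\geq CNB\theta^2$. If multiplying the multipliers of $u$ given steps by $e^{\theta/u}$ maps an event $E$ into an event $E'$, then $\Prob^w(E)\leq2\,\Prob^w(E')+\delta$.
\end{lemma}
\begin{proof}
Write $e^{\theta/u}=1+h$, so that $|h|\leq2|\theta|/u$. A change of variables gives $\Prob^w(E')\geq\E^w[1_Ee^Y]$, where $Y$ is a sum of $Nu$ independent copies of
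\begin{align*}
\log(1+h)-h\,\frac{\xi A}{s}-h^2\frac{A^2}{2s^2},\qquad A=a+s\xi,\quad\xi\sim\mathcal N(0,1).
\end{align*}
Since $\E[\xi A/s]=1$, each term has mean $O(h^2)$ and subexponential norm $O(|h|)$. Thus $\E Y=O(N\theta^2/u)$, and Bernstein's inequality gives $\Prob(e^Y<1/2)\leq2\exp(-cu/(N\theta^2))\leq\delta$. Therefore $\Prob^w(E')\geq(\Prob^w(E)-\delta)/2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Psi$ be a seminorm on the linear maps of $V$ that is positive on invertible maps. For $k<l$, the variable $F=\log\Psi(T_{k,l})$ satisfies
\begin{align*}
\Prob^w\big(|F-\E^wF|>C_1B^2\sqrt{l-k}\big)\leq\delta^2.
\end{align*}
\end{lemma}
\begin{proof}
The variable $F$ is integrable, because $\Psi(T_{k,l})$ grows polynomially in the multipliers and dominates the modulus of a nonzero polynomial in them. Fix all multipliers except $A_j$. Almost surely, $\Psi(T_{k,l})=\psi(A_j)$ for a nonzero seminorm $\psi$. By \eqref{eq:sb} and $\psi(A)\leq|A|_1\max_n\psi(e_n)$, the deviation of $F$ from its average over $A_j$ has subexponential norm at most $C\log(2N)\leq CB$. By Jensen's inequality, the increments of the Doob martingale of $F$ obey the same bound conditionally on the past. Bernstein's inequality for martingales yields
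\begin{align*}
\Prob^w(|F-\E^wF|>t)\leq2\exp\Big(-c\min\Big\{\frac{t^2}{(l-k)B^2},\frac tB\Big\}\Big),
\end{align*}
which implies the claim.
\end{proof}

A column whose entries are all distinct receives noise in every direction of $V$.

\begin{lemma}\label{lem:generic}
Let $\Psi$ be a seminorm on $V$, let $w$ be a weight vector, and let $\gap(z)\geq\kappa>0$. With probability at least $1-\delta^2$,
\begin{align*}
\Psi(M(w,A)z)\geq\frac{s\delta^2\kappa}{2N}\sup_{\|y\|\leq1}\Psi(y).
\end{align*}
\end{lemma}
\begin{proof}
There is an index $n_0$ such that $|z^n-\ip wz|\geq\kappa/2$ for all $n\neq n_0$. Every $y\in V$ with $\|y\|\leq1$ has a representative with $y^{n_0}=0$ and $|y|_\infty\leq1$. Hence $\Psi(e_n)\geq N^{-1}\sup_{\|y\|\leq1}\Psi(y)$ for some $n\neq n_0$. Now apply \eqref{eq:sb} to $\psi(A)=\Psi(M(w,A)z)$.
\end{proof}

\subsection{Few coordinates move at a time}

We now return to weights that depend on the run. This subsection does not use (A2). In particular, it applies to exact function values and to arbitrary objectives. We denote by $\Omega_0$ the event that all multipliers up to step $K$ have entries of modulus at most $R$. It has probability at least $1-\delta$.

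\begin{theorem}\label{thm:loc}
With probability at least $1-R^{-2}$, at most $CN^3B^7$ coordinates are active at any one time $k\in[L,K']$.
\end{theorem}
\begin{proof}
Fix $k\in[L,K]$ and condition on the run up to time $k-L$. We may assume that all spreads at that time are at most $2R$.

First let the next $L$ weight vectors be deterministic. Then the $d$ columns at time $k$ are independent. Let $p_i$ be the probability that the $i$-th spread lies in $(\rho/2,4R]$, and $q_i$ the probability that it exceeds $4R$. Let $W$ and $W'$ count the coordinates of these two kinds. Lemma~\ref{lem:tilt} with $u=L$ and $\theta=\log(8R/\rho)\leq14B$ gives $p_i\leq2q_i+\delta$. Hence
\begin{align*}
\E\big[(5/4)^{W}2^{-W'}\big]=\prod_{i=1}^d\Big(1+\frac{p_i}4-\frac{q_i}2\Big)\leq(1+\delta)^d\leq2.
\end{align*}
Since $(5/4)^4\geq2$, it follows that $\Prob(W\geq4W'+v)\leq2(4/5)^v$ for every $v>0$.

Next, take an $\ell^1$-net of the simplex with mesh $\rho/(2L(2R)^{L+1})$. It can be chosen so that there are at most $\exp(CNL^2B)$ sequences of $L$ net points. If $v$ is a sufficiently large multiple of $NL^2B$, then with probability at least $1-\delta$ we have $W<4W'+v$ for all these sequences. On $\Omega_0$, by \eqref{eq:Mbound} and a telescoping sum, rounding the realized weights to the net changes every spread at time $k$ by at most $\rho/2$. We conclude that
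\begin{align}\label{eq:count}
\#\{i:\|z_{k,i}\|>\rho\}\leq v+5\,\#\{i:\|z_{k,i}\|>2R\}.
\end{align}
The last term vanishes for $k\leq K'$, and $v\le CN^3B^7$. A union bound over $k$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:proj}
Suppose that the particles are projected onto a cube inside $[-R,R]^d$ after each step. Then \eqref{eq:count} still holds for the columns obtained by omitting the projections in the last $L$ steps. The number of active coordinates is therefore at most $v$ plus six times the number of coordinates that were clipped in these steps. Thus many coordinates can stay active only through constant clipping. We do not prove a query lower bound for this variant.
\end{remark}

The next lemma allows us to apply Lemma~\ref{lem:generic} to every coordinate that was recently active. It is the only place where $\gamma\neq0$ is used.

\begin{lemma}\label{lem:gap}
With probability at least $1-R^{-2}$, the following holds for all $i$ and all $k\in[L,K'-L]$. If $i$ is active at time $k$, then $\gap(z_{k+L+1,i})\geq\kappa:=R^{-C_2L}$.
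\end{lemma}
\begin{proof}
We drop the index $i$, so that $c_l$ is now a scalar, and write $y_l^n=z_l^n-c_l$. Then
\begin{align}\label{eq:dev}
y^n_{l+1}=A_l^ny_l^n-(c_{l+1}-c_l),\qquad z^n_{l+1}-z^{n'}_{l+1}=A_l^ny_l^n-A_l^{n'}y_l^{n'}.
\end{align}
With the stated probability, $\Omega_0$ occurs and two further properties hold in all coordinates and steps up to $K$. First, by \eqref{eq:sb},
\begin{align}\label{eq:nocancel}
|z^n_{l+1}-z^{n'}_{l+1}|\geq\delta\max\{|y_l^n|,|y_l^{n'}|\},\qquad n\neq n'.
\end{align}
Second, by Bernstein's inequality, every product $\Pi$ of $L$ consecutive multipliers of one particle satisfies $|\log|\Pi|-\gamma L|\leq|\gamma|L/2$.

Put $\beta=\rho/(8LR^L)$. We claim that $|c_{l+1}-c_l|>\beta$ for some $l\in[k-L,k+L)$. Otherwise \eqref{eq:dev} gives $|y^n_{l+L}-\Pi y_l^n|\leq\rho/8$ for $l\in\{k-L,k\}$, with the corresponding products $\Pi$. Since $i$ is active, some $n$ has $|y_k^n|>\rho/2$. If $\gamma<0$, we obtain $|y_k^n|\leq2Re^{\gamma L/2}+\rho/8<\rho/2$, a contradiction. If $\gamma>0$, we obtain $|y^n_{k+L}|\geq e^{\gamma L/2}\rho/2-\rho/8>2R$, which contradicts $k+L\leq K'$.

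Fix such an $l$ and $n\neq n'$. If $|y^n_{l+1}|<\beta/2$, then $|y_l^n|\geq\beta/(2R)$ by \eqref{eq:dev}, and so $|z^n_{l+1}-z^{n'}_{l+1}|\geq\delta\beta/(2R)$ by \eqref{eq:nocancel}. Thus in every case $\max\{|y^n_{l+1}|,|y^{n'}_{l+1}|\}\geq\delta\beta/(4R)$. Using \eqref{eq:nocancel} again gives $\gap(z_{l+2})\geq\delta^2\beta/(4R)$. Finally, \eqref{eq:nocancel} implies $\gap(z_{j+1})\geq\delta\gap(z_j)/2$ in each of the at most $2L$ remaining steps.
\end{proof}

\subsection{The weights cannot see dormant coordinates}

From now on we assume (A2). We compose $f$ with the projection onto $[-R,R]^d$. This does not change the run before overflow, and it makes the bounds on $f$ global.

We call column $i$ \emph{disclosed} at time $k$ if $k=0$ or if $i$ is active at some time in $[k-L-1,k]$. We call $i$ \emph{dormant} at time $k\geq L$ if it is inactive throughout $[k-L,k]$. A coordinate that is dormant at time $k$ is not disclosed after time $k$ until it becomes active again. In the \emph{censored run}, $f$ is evaluated at the points $\hat x_k^{(n)}$ obtained by replacing every column with its most recently disclosed value. Everything else is unchanged.

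\begin{lemma}\label{lem:couple}
The original and the censored run can be coupled so that their ensembles agree up to time $K$ with probability at least $1-R^{-2}$.
\end{lemma}
\begin{proof}
Use the same $X_0$, seed and multipliers, and couple the received values maximally. A column that is not disclosed has been inactive ever since its last disclosure. In an inactive coordinate, step $l$ moves particle $n$ by at most $\rho|A^n_{l,i}-1|$. Thus $|\hat x_k^{(n)}-x_k^{(n)}|\leq\rho\sum_{l<K,\,i}|A^n_{l,i}-1|$, and the right-hand side has mean at most $CR^2\rho$. While the runs agree, a pair of values differs with conditional probability at most $R^4|\hat x_k^{(n)}-x_k^{(n)}|/\eta$. Summing over at most $R^2$ values gives the bound $CR^9\rho\leq R^{-2}$.
\end{proof}

In the censored run, let $\G_k$ be generated by the seed, the evaluation noise up to time $k$, and the indices and values of the columns disclosed up to time $k$. It determines $w_0,\dots,w_k$ and all times of activity up to $k$.

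Let $i$ be dormant at time $k$, and let $S_i(k,l)$ be the event that $i$ is inactive throughout $[k,l]$. Draw $z$ from the conditional law of $z_{k,i}$ given $\G_k$, independently of the fresh multipliers, and put
\begin{align*}
p_i(k,l):=\Prob^w\big(\|T_{k,j}z\|\leq\rho\text{ for all }j\in[k,l]\big).
\end{align*}
This is the probability that a copy of the column, which has no influence on the weights, stays inactive. It is $\G_{l-1}$-measurable for $l>k$.

\begin{lemma}\label{lem:filter}
Let $i$ be dormant at time $k$, and let $k\leq l\leq l'$. On $S_i(k,l)$ we have, almost surely,
\begin{align}\label{eq:hazard}
\Prob(S_i(k,l+1)\mid\G_l)=\frac{p_i(k,l+1)}{p_i(k,l)},\qquad p_i(l,l')=\frac{p_i(k,l')}{p_i(k,l)}.
\end{align}
Moreover, with the convention $0/0=0$, every $\G_k$-measurable set $Y$ of coordinates dormant at time $k$ satisfies
\begin{align}\label{eq:super}
\E\Big[\prod_{i\in Y}\frac{1_{S_i(k,l)}}{p_i(k,l)}\,\Big|\,\G_k\Big]\leq1.
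\end{align}
\end{lemma}
\begin{proof}
We show by induction on $l$ that the columns $z_{l,i}$ are independent given $\G_l$. At time $0$ they are all disclosed. Since $w_l$ is $\G_l$-measurable and each column has its own multipliers, the columns $z_{l+1,i}$ are also independent given $\G_l$. The new information at time $l+1$ consists of independent evaluation noise and, for each $i$, of a function of $z_{l+1,i}$ alone, where the function is determined by $\G_l$. Conditioning on it preserves independence.

For a dormant coordinate that stays inactive, the new information is just the event $\|z_{l+1,i}\|\leq\rho$. Hence, on $S_i(k,l)$, the law of $z_{l,i}$ in $V$ given $\G_l$ is that of $T_{k,l}z$ conditioned on inactivity throughout $[k,l]$. This proves \eqref{eq:hazard}. By \eqref{eq:hazard} and conditional independence, the product in \eqref{eq:super} is a supermartingale in $l$ that starts from $1$.
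\end{proof}

We use this lemma through the following three consequences.

\begin{corollary}\label{cor:good}
In the censored run, with probability at least $1-R^{-2}$, the following holds for all $L\le k<l\leq K$.
\begin{enumerate}
\item[(a)] If $i$ is dormant at time $k$ and $S_i(k,l)$ occurs, then $p_i(k,l)\geq\delta$.
\item[(b)] If some coordinate is dormant at time $k$ and next active at time $l$, then $\E^w\log\|T_{k,l}\|\geq-C_1B^2\sqrt{l-k}$.
\item[(c)] Let $I\subset[0,k]$ be an interval, let $Y$ be the set of coordinates that are active at some time in $I$ and dormant at time $k$, and let $\theta\geq0$. Then at most $6\theta|Y|+CB$ coordinates $i\in Y$ satisfy both $S_i(k,l)$ and $p_i(k,l)\leq\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $i,k,l$, statement (a) fails with probability at most $\delta$ by \eqref{eq:super}.

For (b), put $D=p_i(k,l-1)-p_i(k,l)$. By \eqref{eq:hazard} and \eqref{eq:super}, the probability that $i$ is dormant at time $k$, next active at time $l$, and has $D\leq\delta$ is at most $\delta$. If instead $D>\delta$, then $\Prob^w(\|T_{k,l}\|>1)\geq D>\delta^2$, because the spread of the copy has to grow in order to exceed $\rho$. Lemma~\ref{lem:conc} then gives the claim.

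For (c), fix $I,k,l$ and $\theta\in\{1/R,2/R,\dots,1\}$, and put $n=\lceil6\theta|Y|+30B\rceil$. Apply \eqref{eq:super} to all subsets of $Y$ of size $n$. Given $\G_k$, the probability of finding $n$ such coordinates is at most
\begin{align*}
\binom{|Y|}{n}\theta^n\leq\Big(\frac{e\theta|Y|}{n}\Big)^n\leq2^{-n}\leq\delta.
\end{align*}
Other values of $\theta$ follow by rounding up, since $|Y|\leq R$. Altogether we have excluded $O(R^5)$ events of probability at most $\delta$.
\end{proof}

\subsection{Few coordinates move at all}

The last ingredient concerns deterministic weights. Suppose that the products ending at time $k_*$ do not contract strongly. We show that there are then only few time blocks after which a coordinate has a good chance of staying inactive until $k_*$. For a block length $r\geq1$ we put
\begin{align}\label{eq:Hu}
H:=C_3BL\sqrt r,\qquad u:=\lceil C_4NBH^2\rceil\lesssim r,
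\end{align}
with $C_3$ and $C_4$ sufficiently large.

\begin{lemma}\label{lem:escape}
Let $w$ be deterministic, and let $r\le t_1<\dots<t_J$ be times with $t_{j+1}-t_j=r$ and $t_J+u\leq k_*\leq K$. Let $U\geq k_*-t_1+r$, and suppose that
\begin{align}\label{eq:feasible}
\E^w\log\|T_{k,k_*}\|\geq-C_1B^2\sqrt U\qquad\text{for all }k\in(t_1-r,t_J].
\end{align}
Then there are numbers $\pi_j\geq0$ with $\sum_j\pi_j\lesssim\sqrt{U/r}$ and the following property. For every $j$, every $k\in[t_j-r,t_j)$ and every $z$ with $\gap(z)\geq\kappa$, the probabilities $q(l):=\Prob^w(\|T_{k,l'}z\|\leq\rho\text{ for all }l'\in[k,l])$ satisfy
\begin{align}\label{eq:escape}
q(k_*)\leq\pi_j\,q(t_j)+3\delta^2.
\end{align}
\end{lemma}
\begin{proof}
Define the events
\begin{align*}
E_j^\pm:=\big\{\text{there is }k\in(t_j-r,t_j]\text{ with }\|T_{k,l}\|\leq e^{\pm H}\text{ for all }l\in[t_j+u,k_*]\big\},
\end{align*}
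and let $\pi_j:=\Prob^w(E_j^+)$.

\emph{Step 1: the sum of the $\pi_j$.} Multiplying the multipliers of the steps in $[t_j,t_j+u)$ by $e^{-2H/u}$ maps $E_j^+$ into $E_j^-$. By Lemma~\ref{lem:tilt}, $\pi_j\leq2\Prob^w(E_j^-)+\delta$.

Split the indices $j$ into residue classes modulo $\lceil u/r\rceil+1$. Within a class, the times $t_j$ are at least $u+r$ apart. Suppose that $n\geq1$ of the events $E_j^-$ in one class occur, with witnesses $k_1<\dots<k_n$. Then
\begin{align*}
\|T_{k_1,k_*}\|\leq\|T_{k_n,k_*}\|\,\|T_{k_{n-1},k_n}\|\cdots\|T_{k_1,k_2}\|\leq e^{-nH}.
\end{align*}
By \eqref{eq:feasible} and Lemma~\ref{lem:conc}, outside an event of probability $K\delta^2$ we have $\log\|T_{k,k_*}\|\geq-2C_1B^2\sqrt U$ for all $k\in(t_1-r,t_J]$. In that case $n\leq2C_1B^2\sqrt U/H$. Summing over the classes gives
\begin{align*}
\sum_{j=1}^J\Prob^w(E_j^-)\leq\Big(\frac ur+2\Big)\frac{2C_1B^2\sqrt U}{H}+JK\delta^2\lesssim\sqrt{U/r},
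\end{align*}
and the bound on $\sum_j\pi_j$ follows.

\emph{Step 2: proof of \eqref{eq:escape}.} Let $\omega$ denote the multipliers of the steps in $[k,t_j)$ and $\omega^+$ those from step $t_j$ on. Let $\omega'$ be an independent copy of all multipliers before step $t_j$, and let $T'$ denote the products formed from $(\omega',\omega^+)$. The formula
\begin{align*}
\|y\|_*:=\max_{l\in[t_j+u,k_*]}\|T_{t_j,l}\,y\|
\end{align*}
almost surely defines a norm on $V$, which depends only on $\omega^+$. Conditionally on $\omega^+$, apply Lemma~\ref{lem:conc} to $\Psi(T)=\|Tz\|_*$, once for $\omega$ and once for $\omega'$. Except with probability $2\delta^2$,
\begin{align*}
\|T'_{k,t_j}z\|_*\leq e^{2C_1B^2\sqrt r}\,\|T_{k,t_j}z\|_*.
\end{align*}
Next, apply Lemma~\ref{lem:generic} to step $k$ of $\omega'$, with $\Psi(y)=\|T'_{k+1,t_j}y\|_*$. Except with probability $\delta^2$,
\begin{align*}
\max_{l\in[t_j+u,k_*]}\|T'_{k+1,l}\|\leq\frac{2N}{s\delta^2\kappa}\,\|T'_{k,t_j}z\|_*.
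\end{align*}
Suppose that both inequalities hold and that $T_{k,l}z$ stays inactive up to $k_*$. Then $\|T_{k,t_j}z\|_*\leq\rho$, so the last maximum is at most $e^H$ by the choice of $C_3$. Thus $E_j^+$ occurs for $(\omega',\omega^+)$, with witness $k+1$. Inactivity up to $t_j$ depends only on $\omega$ and is independent of this event. This proves \eqref{eq:escape}.
\end{proof}

We can now prove the square-root law.

\begin{theorem}\label{thm:main}
Assume \emph{(A1)} and \emph{(A2)}. With probability at least $1-1/R$, there is a set $\mathcal S\subset\{1,\dots,d\}$ with
\begin{align}\label{eq:main}
|\mathcal S|\leq(N\log R)^{Cm}\,K^{\frac12+2^{-m}}\qquad\text{for every integer }m\geq1,
\end{align}
such that no coordinate outside $\mathcal S$ is active during $[L,K']$, and
\begin{align*}
\big|x^{(n)}_{k,i}-x^{(n)}_{L,i}\big|\leq R^{-9}\qquad\text{for all }i\notin\mathcal S,\ n\le N,\ k\in[L,K'].
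\end{align*}
In particular, $|\mathcal S|\leq(N\log R)^{C\log\log R}\sqrt K$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:couple} it suffices to consider the censored run. We work on $\Omega_0$ and on the events of Theorem~\ref{thm:loc}, Lemma~\ref{lem:gap} and Corollary~\ref{cor:good}. The rest of the argument is deterministic.

For an interval $I\subset[L,K']$, let $F(I)$ be the number of coordinates that are active at some time in $I$. Let $\Phi(U)$ be the maximum of $F(I)$ over such intervals with at most $U$ elements. Theorem~\ref{thm:loc} gives $\Phi(U)\lesssim U$. We claim that
\begin{align}\label{eq:rec}
\Phi(U)\lesssim\sqrt{U/r}\;\Phi(r)+U/r\qquad\text{for }1\leq r\leq U.
\end{align}

\emph{Step 1: division into blocks.} Let $I$ start at time $b$, have at most $U$ elements, and satisfy $F(I)>0$. Let $k_*$ be the last time at which some coordinate $i_*$ is active for the first time within $I$. Then $F(I)=F([b,k_*])$. We divide $[b,k_*]$ into blocks and attach a time to each of them,
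\begin{align*}
I_j:=[b+(j-1)r,\,b+jr)\cap[b,k_*],\qquad t_j:=b+jr+L+1.
\end{align*}
Each coordinate counted by $F(I)$ is assigned to the block that contains its last active time in $[b,k_*]$. Let $J$ be the number of blocks with $t_j+u\leq k_*$, where $u$ is as in \eqref{eq:Hu}. There are at most $(u+L+1)/r+2\lesssim1$ other blocks, and each receives at most $\Phi(r)$ coordinates. It remains to treat $j\le J$, and we may assume $J\geq1$.

\emph{Step 2: the hypothesis of Lemma~\ref{lem:escape}.} The coordinate $i_*$ is inactive during $[b,k_*)$. Hence, for every $k\in(t_1-r,t_J]$, it is dormant at time $k$ and next active at time $k_*$. Corollary~\ref{cor:good}(b) gives \eqref{eq:feasible} for the realized weights. Let $\pi_j$ be the numbers provided by Lemma~\ref{lem:escape}.

\emph{Step 3: counting.} Let $i$ be assigned to block $j\leq J$, with last active time $k_i$, and put $k=k_i+L+1\in[t_j-r,t_j)$. At time $k$ the coordinate is both dormant and disclosed, and $\gap(z_{k,i})\geq\kappa$ by Lemma~\ref{lem:gap}. So $p_i(k,\cdot)$ is the function $q$ of Lemma~\ref{lem:escape} for $z=z_{k,i}$. From \eqref{eq:hazard}, \eqref{eq:escape} and Corollary~\ref{cor:good}(a) we obtain
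\begin{align*}
p_i(t_j,k_*)=\frac{p_i(k,k_*)}{p_i(k,t_j)}\leq\pi_j+3\delta.
\end{align*}
Furthermore, $i$ is dormant at time $t_j$ and $S_i(t_j,k_*)$ occurs. By Corollary~\ref{cor:good}(c), at most $6(\pi_j+3\delta)\Phi(r)+CB$ coordinates are assigned to block $j$. Summing over $j\leq J\leq U/r$ proves \eqref{eq:rec}.

\emph{Step 4: iteration.} Choose $r=\lceil\sqrt U\rceil\leq2\sqrt U$. Then there is $P=(NB)^C$ such that
\begin{align*}
\Phi(U)\leq PU,\qquad\Phi(U)\leq P\big(U^{1/4}\,\Phi(\lceil\sqrt U\rceil)+\sqrt U\big)\qquad\text{for all }U\geq1.
\end{align*}
Induction on $m$ gives $\Phi(U)\leq(3P)^mU^{1/2+2^{-m}}$. Taking $U=K$ proves \eqref{eq:main} for the set $\mathcal S$ of coordinates that are active at some time in $[L,K']$. On $\Omega_0$, every other coordinate moves by at most $K(R+1)\rho\leq R^{-9}$ in total. The last assertion is the case $m=\lceil\log_2B\rceil$.
\end{proof}

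\section{Separation of CBO from evolution strategies}\label{sec:sep}

Theorem~\ref{thm:main} says nothing about the first $L$ iterations. These involve too few queries to learn much about an unknown optimum, which gives the following bound for the whole run.

\begin{proposition}\label{prop:corr}
Let $g$ be uniform on $\{\pm1\}^d$ and independent of $X_0$, the seed and all noise. Assume \emph{(A1)}, and let $(f_g)$ be any family of objectives satisfying \emph{(A2)} with a common weighting rule. Let $\varphi:\R\to\R$ be $1$-Lipschitz and applied componentwise, and let $m\geq1$. With probability at least $1-2/R$, all particles $x=x_k^{(n)}$ with $k\leq K'$ satisfy
\begin{align*}
\ip g{\varphi(x)}\leq\Lambda|\varphi(x)|+1,\qquad\text{where }\Lambda^2=(N\log R)^{Cm}K^{\frac12+2^{-m}}.
\end{align*}
\end{proposition}
\begin{proof}
The pointwise supremum of the densities of $\mathcal N(t,\eta^2)$ over $|t|\leq R^4$ has integral at most $1+R^5$. Consider a reference experiment in which the received values are drawn independently from the normalized supremum. There, $X_0,\dots,X_L$ are independent of $g$. These ensembles depend on at most $NL$ values. Hence an event determined by them and by $g$ is at most $(1+R^5)^{NL}$ times as likely in the true experiment as in the reference experiment.

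Let $M_0$ be the right-hand side of \eqref{eq:main}, and let $\beta^2=C(M_0+NL)B$. Hoeffding's inequality gives $\Prob(\ip gy>\beta|y|)\leq e^{-\beta^2/2}$ for fixed $y$. There are at most $(d+1)^{M_0}$ sets $S$ of at most $M_0$ coordinates. Therefore, with probability at least $1-1/R$ in the true experiment,
\begin{align*}
\sum_{i\notin S}g_i\,\varphi(x^{(n)}_{k,i})\leq\beta\Big(\sum_{i\notin S}\varphi(x^{(n)}_{k,i})^2\Big)^{1/2}
\end{align*}
for all these sets $S$, all $n$ and all $k\leq L$.

The choice $S=\emptyset$ settles $k\leq L$. For $k>L$, use the inequality at time $L$ with the set $\mathcal S$ of Theorem~\ref{thm:main}, and use Cauchy--Schwarz on $\mathcal S$. This yields
\begin{align*}
\ip g{\varphi(x)}\leq(\sqrt{M_0}+\beta)|\varphi(x)|+(\beta\sqrt d+d)R^{-9}.
\end{align*}
If $\beta\leq\sqrt d$, the last term is at most $1$. Otherwise the claim follows directly from Cauchy--Schwarz.
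\end{proof}

\begin{corollary}\label{cor:sep}
For every $\eps\in(0,1)$ there is $c_\eps>0$, depending also on $(a,s)$, with the following property. In the setting of Proposition~\ref{prop:corr}, let $R\geq d^2$ and $N\log R\leq d^{c_\eps}$. As $d\to\infty$, the following holds before overflow with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] For either attack in \eqref{eq:att} with $d^\eps\leq G\leq\sqrt d$, no particle is adversarial during the first $G^{4-\eps}$ iterations.
\item[(ii)] For every family $(f_g)$, and in particular for $f_g(x)=|x-g|^2$, all particles satisfy $|x-g|^2\geq(1-o(1))\,d$ during the first $d^{2-\eps}$ iterations.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose first $m$ large and then $c_\eps$ small. For $K\leq G^{4-\eps}$ this gives $\Lambda=o(G)$. Both objectives in \eqref{eq:att} are then at least $G-\Lambda-1>0$ at all particles, which proves (i). For $K\leq d^{2-\eps}$ it gives $\Lambda^2=o(d)$. Taking $\varphi$ to be the identity, we find $|x-g|^2\geq|x|^2-2\Lambda|x|-2+d\geq d-\Lambda^2-2$, which proves (ii).
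\end{proof}

For $1/R\le\eta\le1/d$, Proposition~\ref{prop:es} applies to the same noisy values. NES and CH solve the $\ell^2$ attack with $O(G^2)$ queries, and NES reduces the squared distance by any fixed factor with $O(d)$ queries. After $d^{2-\eps}$ iterations, no CBO particle is appreciably closer to the minimizer than the origin is.

\begin{remark}
For very easy attacks the order is reversed. If $X_0$ is uniform on the unit sphere, the values $\ip g{x_0^{(n)}}$ are asymptotically standard Gaussian. For large $N$ and $G\leq(1-\eps)\sqrt{2\log N}$, the initial ensemble therefore contains an adversarial example with high probability. NES and CH with $N$ samples per step have not yet moved at that point. This is the effect illustrated in the appendix of \cite{RBW}.
\end{remark}

\begin{remark}
For $f_g(x)=|x-g|^2$, $\gamma<0$, $\alpha=\infty$, $\eta\leq1$ and initial particles in $[-1,1]^d$, the proviso about overflow can be dropped. The selected particle does not move, so its value can increase from one iteration to the next only by twice the largest evaluation error. The consensus points thus stay polynomially bounded for $d^2$ iterations with probability $1-o(1)$. Since $\gamma<0$, we have $\E|A|^q<1$ for some $q\in(0,1]$. Taking $q$-th moments in \eqref{eq:dev} and using Markov's inequality shows that overflow has probability $o(1)$ when $R$ is a large power of $d$.
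\end{remark}

\section{Conclusion and outlook}

We proved that anisotropic CBO with a small ensemble turns into a coordinate search that visits only about $\sqrt K$ coordinates in $K$ iterations. Although CH is derived from CBO, the two schemes therefore have different query complexities, and on hard instances the gap is at least quadratic. The cause is that the noise in each coordinate is proportional to the spread in that same coordinate. A better choice of weights cannot repair this, so a remedy has to change the dynamics or enlarge the ensemble. This is consistent with the spectral attacks in \cite{RBW}, where a noise model that supplies a new coordinate in every step raised the success rate of CBO on InceptionV3 from $19.6\%$ to $59.1\%$.

Several questions remain open. We do not prove a matching upper bound, so CBO may be even slower than Corollary~\ref{cor:sep} shows. Theorem~\ref{thm:loc} holds for exact function values, whereas our proof of Theorem~\ref{thm:main} needs some evaluation noise. It would also be of interest to find the ensemble size at which the square-root law stops applying, and to determine how much a projection onto the budget set can help.

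\end{document}
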